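# Exact Particle Methods with Finite Memory in Positive Finite-State Pairwise Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle methods approximate the law of a hidden process $x$ given an observed process $y$. We ask when they can be exact. We consider stationary finite-state Pairwise Markov Models (PMM) with positive transition probabilities, and randomized algorithms which sweep the data a fixed number of times, in either direction, with finite memory at each time step. We show that $p(x_{1:n}|y_{1:n})$ can be sampled exactly with memory bounded in $n$ if and only if $y$ is a Markov chain of finite order. Otherwise the number of memory states tends to infinity, at least linearly for time-homogeneous algorithms, and exponentially for almost every model. When the blocks of the transition matrix are invertible, an unbiased time-homogeneous filter with finite memory exists if and only if $y$ is a first-order Markov chain. Finally, for first-order Markov observations and $q$ hidden states, we show that $2^{\Theta(q)}$ memory states are sufficient and in the worst case necessary, whatever the number of sweeps.

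## 1 Introduction

Recovering a hidden process $x$ from an observed process $y$ is a basic task of statistical signal processing. Particle filters (Gordon et al. 1993) address it by propagating $N$ random samples, and a backward sweep turns their output into a trajectory (Godsill et al. 2004). For fixed $N$ the law of this trajectory is in general not the posterior law.

The bias of the usual schemes is well understood (Del Moral 2004), and so is the fact that a fixed number of particles can fail at some times (Gerber 2025). Exact methods exist, but they propagate real parameters (e.g. Papaspiliopoulos and Ruggiero 2014) or have a random, unbounded cost (Whiteley and Lee 2016). To our knowledge, the models for which *some* scheme with fixed finite resources is exact have not been determined.

Now, Desbouvries and Pieczynski (2003) extended particle filtering to PMM, in which only the pair $(x,y)$ is assumed to be a Markov Chain (MC), and to Triplet Markov Models (TMM), which contain an auxiliary process $r$. They also studied, as a separate matter, when one component of a PMM is itself an MC. The latter property is known as weak lumpability (Ledoux 1997; Gurvits and Ledoux 2005).

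This paper shows that the two matters are closely tied. For stationary finite-state PMM with positive transitions, we prove (i) that exact sampling with bounded memory is possible precisely when the *observed* component is Markovian of finite order; and (ii) that in the first-order case the auxiliary process which serves as memory may still have to be exponentially larger than $x$.

Section 2 defines the algorithms. Section 3 constructs an exact one for Markovian observations. Section 4 proves the converse and treats filtering. Section 5 deals with the size of the auxiliary process. Borrowed tools are credited where they are used.

## 2 Pairwise Markov Models and finite-memory samplers

Let $z_t=(x_t,y_t)$ be a stationary MC on a finite set $X\times Y$, with $|X|=q$, transition matrix $P$ and invariant law $\pi$. Unless otherwise stated, **all entries of $P$ are positive**. The *blocks* of $P$ are the $q\times q$ matrices

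$$P_{ab}(x,x')=p(x_{t+1}=x',\,y_{t+1}=b\,|\,x_t=x,\,y_t=a).$$

For words $u,w$ over $Y$, let $p(w)$ be the probability that $y_{1:|w|}=w$, and let $p(w|u)=p(uw)/p(u)$. We call $y_{1:n}$ a *record*. Bayes's rule gives

$$p(x_{1:t+1}|y_{1:t+1})=\frac{P_{y_ty_{t+1}}(x_t,x_{t+1})}{p(y_{t+1}|y_{1:t})}\;p(x_{1:t}|y_{1:t}).\tag{1}$$

A *sampler* consists of finitely many successive *passes*. Pass $j$ writes at each time $t$ a value $r^j_t$ in a finite set $R_j$.

- A forward pass draws $r^j_1$ from a law which depends on $y_1$ and on the values written at time 1 by earlier passes. It then draws $r^j_{t+1}$ from a law which depends on $r^j_t$, on $y_t,y_{t+1}$, and on the values written by earlier passes at times $t$ and $t+1$.
- A backward pass does the same from time $n$ down to time 1.

The output at time $t$ is an element of $X$, which is a function of $y_t$ and $r_t=(r^1_t,r^2_t,\dots)$. All these rules are arbitrary and may depend on $t$ and $n$. If they do not, the sampler is *homogeneous*. Its *memory* is $W=\prod_j|R_j|$, so it uses $\log_2W$ bits per time step. It is *exact at horizon $n$* if its output has law $p(x_{1:n}|y_{1:n})$ for every record.

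A *finite-memory filter* is a single homogeneous forward pass together with a vector-valued estimate $\hat p(y_t,r_t)$. It is *unbiased* if this estimate has mean $p(x_t|y_{1:t})$ for every $t$ and every $y_{1:t}$.

**Remarks.**

- Consider a particle filter with $N$ particles which resamples at every step, and whose proposal uses the current particle and the last two observations. Its particles, ancestors and weights take finitely many values, so it is a forward pass. Tracing an ancestral line and backward simulation are backward passes. A fixed number of conditional particle sweeps is also covered, and the particles may carry any finite auxiliary state.
- Real-valued recursions are excluded. So is rejection sampling, which is exact for every model but has no bound on its number of passes.

## 3 An exact particle method for Markovian observations

**Proposition 1** *Assume that $y$ is an MC of order $\ell\ge1$. Then there is a homogeneous sampler with two passes and memory at most $q\,2^q\sum_{i<\ell}|Y|^i$ which is exact at every horizon. Its first pass is an unbiased finite-memory filter.*

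**Proof.** For a word $u$ with last letter $a$, let $\Delta_u$ be the set of probability row vectors $\nu$ on $X$ such that

$$\nu P_{aw_1}P_{w_1w_2}\cdots P_{w_{k-1}w_k}\mathbf 1=p(w|u)\quad\text{for all words }w=w_1\cdots w_k .$$

This set contains $p(x_{|u|}|u)$. It is the intersection of the simplex with an affine subspace, so it is a polytope whose vertices are determined by their supports. Hence it has at most $2^q$ vertices. Moreover

$$\nu\in\Delta_u\ \Longrightarrow\ \nu P_{ab}/p(b|u)\in\Delta_{ub}.\tag{2}$$

By the Markov property, $\Delta_u$ and $p(b|u)$ depend on $u$ only through its last $\ell$ letters. We can therefore run the following algorithm, storing the index of a vertex and at most $\ell-1$ past observations in the first pass.

**Exact particle method for PMM.**

- **Draw** a vertex $\nu_1$ of $\Delta_{y_1}$ with mean $p(x_1|y_1)$.
- For $t=1,\dots,n-1$, **draw** a vertex $\nu_{t+1}$ of $\Delta_{y_{1:t+1}}$ with conditional mean $\nu_tP_{y_ty_{t+1}}/p(y_{t+1}|y_{1:t})$. This is possible by (2).
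- **Draw** $x_n\sim\nu_n$. For $t=n-1,\dots,1$, **draw** $x_t$ from
$$B_t(x_t|x_{t+1})=\frac{\nu_t(x_t)P_{y_ty_{t+1}}(x_t,x_{t+1})}{(\nu_tP_{y_ty_{t+1}})(x_{t+1})}.$$

Fix the record and a path $x_{1:n}$, and set $m_t=E\big[\nu_t(x_t)\prod_{i<t}B_i(x_i|x_{i+1})\big]$. Then $m_1=p(x_1|y_1)$. Conditioning on $\nu_{1:t}$ replaces $\nu_{t+1}(x_{t+1})$ by its mean, which cancels the denominator of $B_t$. Thus $m_t$ obeys recursion (1), and $m_t=p(x_{1:t}|y_{1:t})$. For $t=n$ this is exactness. Summing over $x_{1:t-1}$ gives $E[\nu_t]=p(x_t|y_{1:t})$. ■

**Remarks.**

- The algorithm uses one particle and no weights, but the particle is a probability vector.
- Exchange the roles of $x$ and $y$ in the two local conditions of Desbouvries and Pieczynski (2003, Proposition 1). Under the first, $\Delta_u$ is the whole simplex and $\nu_t$ is an ordinary particle. Under the second, $\Delta_u$ can be replaced by the single point $p(x_t|y_t)$.
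- Invariant polyhedral cones are a known tool for lumpability (Ledoux 1997) and for weighted automata (Sokolova and Woracek 2018). The cancellation in the proof is that of the intertwining coupling of Diaconis and Fill (1990).

## 4 Markovian vs. non-Markovian observations

We begin with the following observation, in the spirit of the rank bounds of Carlyle and Paz (1971): an exact sampler computes the reciprocal of the likelihood.

**Lemma 1** *If a sampler with memory $W$ is exact at horizon $n$, then*

$$1/p(y_{1:n})=A(y_1)\,N_1(y_1,y_2)\cdots N_{n-1}(y_{n-1},y_n)\,B(y_n),\tag{3}$$

*where the $N_t$ are $W\times W$ matrices, $A$ is a row and $B$ is a column. For a homogeneous sampler these do not depend on $t$ or $n$. In particular, for $m<n$ and $b\in Y$, the matrix $[1/p(uw)]$, indexed by the words $u\in Y^m$ ending in $b$ and the words $w\in Y^{n-m}$, has rank at most $W$.*

**Proof.** Given the record, the probability of $r_{1:n}$ is a product of factors, each involving one time or two consecutive times. Fix $x^\circ\in X$, multiply by the indicator that every output equals $x^\circ$, and sum over $r_{1:n}$. By exactness the result is

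$$\pi(x^\circ,y_1)\prod_tP_{y_ty_{t+1}}(x^\circ,x^\circ)\,\big/\,p(y_{1:n}).$$

Dividing by the positive factors of the numerator gives (3). Cutting (3) at time $m$ gives the rank bound. ■

### 4.1 A necessary condition

A *linear recurrence sequence* (LRS) of dimension $d$ has the form $\alpha N^k\beta$, $k\ge0$, with $N$ of size $d\times d$. Sums, products and shifts of LRS are LRS. By the Cayley–Hamilton theorem, an LRS of dimension $d$ which vanishes for $k<d$ vanishes identically. One which vanishes for large $k$ vanishes for $k\geq d$, and for all $k$ if $N$ is invertible.

The next lemma is a variant of the description of invertible LRS by Benzaghou (1970). Bell and Smertnig (2021) extend that description to several letters.

**Lemma 2** *Let $s_k>0$ be an LRS with $s_k\rho^{-k}\to c>0$. If $s_{k+1}/s_k$ is an LRS, and in particular if $1/s_k$ is one, then $s_k=c\rho^k$ for large $k$.*

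**Proof.** For large $k$, both $s_k$ and $\tau_k=s_{k+1}/s_k$ are finite sums of terms $R(k)\lambda^k$, with $R$ a polynomial and $\lambda\neq0$. Choose $d\geq1$ so that the group $\Gamma$ generated by the numbers $\lambda^d$ is torsion-free. Then $\Gamma$ is free abelian, so it has a total order compatible with multiplication.

Fix $i$, and set $f(k)=s_{dk+i}$ and $g(k)=\tau_{dk+i}\cdots\tau_{dk+i+d-1}$, so that $f(k+1)=g(k)f(k)$. For large $k$ these sequences have unique expansions in terms $R(k)\gamma^k$ with $\gamma\in\Gamma$. The largest $\gamma$ in a product is the product of the largest ones in the factors, and likewise for the smallest. Since $f(k+1)$ and $f(k)$ involve the same $\gamma$, the sequence $g$ involves only $\gamma=1$.

So $g$ is a polynomial. It tends to $\rho^d$ and is therefore constant. Hence $s_k\rho^{-k}$ is eventually periodic, and it converges to $c$. ■

Call $(u,v,w)$ *admissible* if $u$ and $v$ are nonempty and have the same last letter $b$. Let $Q_v=P_{bv_1}P_{v_1v_2}\cdots P_{v_{|v|-1}b}$, and let $\rho_v$ be its Perron root. There are positive vectors $\alpha_u,\beta_w$ such that

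$$p(uv^kw)=\alpha_uQ_v^k\beta_w,\qquad\text{so}\qquad \rho_v^{-k}\,p(uv^kw)\to c_v(u)\,c'_v(w)>0.\tag{4}$$

**Lemma 3** *If $k\mapsto p(uv^kw)$ is eventually geometric for every admissible triple, then $y$ is an MC of finite order.*

**Proof.** We use the rank-one criterion for finite order (see Holland 1968). The functions $p_u:w\mapsto p(uw)$ span a finite-dimensional space $\mathcal H$. Define $T_v$ on $\mathcal H$ by $(T_vf)(w)=f(vw)$, so that $(T_v^kp_u)(w)=p(uv^kw)$.

Apply the hypothesis and (4) to $(uv,v,w)$. For large $k$, this number is a function of $u$ times a function of $w$. Finitely many $u$ and $w$ determine $T_v^k$, so $T_v^k$ has rank at most one for large $k$.

The exterior squares $\wedge^2T_v$, with $v$ nonempty, thus form a semigroup of nilpotent matrices. By Levitzki's theorem (Radjavi and Rosenthal 2000), such a semigroup is simultaneously triangularizable. Hence there is an $\ell$ such that $\wedge^2T_v=0$ for all $v$ of length $\ell$. For these $v$, the functions $p_{uv}=T_vp_u$ and $p_v$ are proportional, which means that $p(w|uv)=p(w|v)$. ■

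**Proposition 2** *Assume that $y$ is not an MC of any finite order.*

*(i) There is $c>0$ such that, for large $n$, every homogeneous sampler which is exact at all horizons up to $n$ has memory at least $cn$.*

*(ii) The least memory of a sampler which is exact at horizon $n$, homogeneous or not, tends to infinity with $n$.*

**Proof.** By Lemma 3, there is an admissible triple for which $s_k=p(uv^kw)$ is not eventually geometric.

(i) Let $K=\lfloor(n-|u|-|w|)/|v|\rfloor$. By (3), there is an LRS $t_k$ of dimension $W$ with $s_kt_k=1$ for $0\le k\le K$. The sequence $s_kt_k-1$ is an LRS of dimension $qW+1$. If $K\ge qW$ it vanishes identically, contrary to Lemma 2. Hence $W>K/q$.

(ii) Suppose that memory $W$ suffices for infinitely many $n$. We pad the words $uv^kw$ to a common length.

Let $D_b$ be $P$ with the columns outside $X\times\{b\}$ set to zero, and let $D_w=D_{w_1}\cdots D_{w_{|w|}}$, so that $p(w)=\pi D_w\mathbf 1$. Let $\xi$ and $\eta$ be independent copies of $y_{-\infty:0}$ and $y_{1:\infty}$. Set

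$$\mu_\xi(z)=p(z_0=z\,|\,y_{-\infty:0}=\xi),\qquad h_\eta(z)=p(z_0=z\,|\,y_{1:\infty}=\eta)/\pi(z).$$

These vectors have means $\pi$ and $\mathbf 1$, and $h_\eta$ is positive because $P$ is. Let $\xi'$ be a suffix of $\xi$ and $\eta'$ a prefix of $\eta$. As their lengths grow, martingale convergence gives, almost surely,

$$\frac{p(\xi'uv^kw\eta')}{p(\xi')p(\eta')}\ \longrightarrow\ \tilde s_k=\mu_\xi D_uD_v^kD_wh_\eta .$$

Fix $R$. Apply Lemma 1 to the rows $\xi'uv^i$ and the columns $v^jw\eta'$, $0\le i,j\le R$, choosing the lengths of $\xi'$ and $\eta'$ so that rows have length $\lfloor n/2\rfloor$ and columns have length $\lceil n/2\rceil$. Rescale rows and columns and let $n\to\infty$. We find that $[1/\tilde s_{i+j}]_{i,j\le R}$ has rank at most $W$, for every $R$.

A sequence whose Hankel matrix has finite rank is an LRS, so $1/\tilde s_k$ is one. Since $\tilde s_k$ has the form (4), Lemma 2 gives $\tilde s_{k+1}=\rho_v\tilde s_k$ for large $k$, and hence for all $k\ge q$. Taking expectations gives $s_{k+1}=\rho_vs_k$ for $k\ge q$, a contradiction. ■

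**Remarks.**

- The order $n$ in (i) is attained. Take $q=2$, $Y=\{a,b\}$ and
$$P_{\cdot a}=\tfrac1{16}\begin{bmatrix}8&2\\2&4\end{bmatrix},\qquad P_{\cdot b}=\tfrac1{16}\begin{bmatrix}3&3\\5&5\end{bmatrix}.$$
Both eigenvalues of $P_{\cdot a}$ appear in $p(ba^k)$, so $y$ has no finite order. The filter is determined by the length of the current run of $a$'s and by whether a $b$ has occurred. Storing these and sampling backwards uses memory $4(n+1)$.
- Consider a classical hidden Markov model with independent noise, an invertible positive transition matrix and positive emissions. The operators $T_v$ are then induced by invertible matrices, so finite order forces $\dim\mathcal H=1$. For such models, bounded memory is possible only when $y$ is i.i.d. In a PMM, on the other hand, $y$ can be any positive MC.

### 4.2 Unbiased filters

**Proposition 3** *Assume that all blocks $P_{ab}$ are invertible. Then an unbiased finite-memory filter exists if and only if $y$ is a first-order MC.*

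**Proof.** Sufficiency is Proposition 1. Conversely, let $u$ and $v$ end in $b$, and let $s_k=p(uv^k)$. The law of the memory after $uv^k$ is an LRS in $k$. By unbiasedness, so is the true filter. Multiplying the filter by $Q_v\mathbf 1$ shows that $s_{k+1}/s_k$ is an LRS.

By Lemma 2, $s_{k+1}-\rho_vs_k$ vanishes for large $k$. Since $Q_v$ is invertible, it vanishes for $k=0$. Thus $p(v|u)=\rho_v$ for every $u$ ending in $b$.

Sum this identity over the words $v$ of length $L$ which begin with $a$ and end with $b$. As $L\to\infty$, the left side tends to $p(a|u)p(b)$. So $p(a|u)$ depends on $u$ only through $b$. ■

**Remark.** Invertibility cannot be dropped. Take $q=2$ and

$$P_{\cdot a}=S/2,\qquad P_{\cdot b}=f\mu/2,\qquad P_{\cdot c}=(\mathbf 1-f)\mu/2.$$

Here $S$ is positive, stochastic and invertible, $f$ is a nonconstant column with entries in $(0,1)$, and $\mu$ is a positive probability vector with $\mu S\ne\mu$. One particle, moved by $S$ on reading $a$ and redrawn from $\mu$ otherwise, is an unbiased filter. Yet $p(b|ba^k)=\mu S^kf/2$ is not eventually constant, so $y$ has no finite order. Unbiased filtering is thus strictly easier than exact sampling of trajectories.

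### 4.3 Almost every model

Storing the record and sampling backwards is always exact, with memory $q|Y|^n$. Typically, about half of these bits are needed.

**Proposition 4** *Let $q\ge2$ and $|Y|\ge2$. For Lebesgue-almost every positive stochastic matrix $P$, and every $n\ge3$, any sampler which is exact at horizon $n$ has memory at least $|Y|^{\lfloor(n-1)/2\rfloor}$.*

**Proof.** Use Lemma 1 with $m=\lfloor(n-1)/2\rfloor+1$, keeping $|Y|^{m-1}$ columns. The determinant of $[1/p(uw)]$ is a rational function of $P$. So it is enough to find one model for which it is nonzero. We may take $q=2$, because splitting a hidden state into copies does not change the law of $y$.

Let $Y=\{1,\dots,|Y|\}$ and $M_a=\begin{bmatrix}1&a\\a&a^2+1\end{bmatrix}$. Let $\rho,\mu,h$ be the Perron root and the left and right Perron vectors of $\sum_aM_a$, with $\mu h=1$. The model $P_{\cdot a}(x,x')=M_a(x,x')h(x')/(\rho h(x))$ has $p(w)=\rho^{-|w|}\mu M_wh$.

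Each $M_a$ is symmetric and invertible, and maps positive vectors to vectors whose ratio of second to first coordinate lies in $(a,a+1)$. Hence the direction of $\mu M_u$ determines $u$ among words of the same length, and likewise for $M_wh$. Up to scaling of rows and columns, $1/p(uw)=1/(\sigma_u+\tau_w)$ with distinct $\sigma_u>0$ and distinct $\tau_w>0$. This is a Cauchy matrix, which is nonsingular. ■

## 5 The size of the auxiliary process

For first-order Markov observations, Proposition 1 uses memory $q2^q$. One might hope to reduce this by making more passes. We now show that the exponential cannot be avoided.

**Proposition 5** *There is $c>0$ with the following property. For every large $q$ there is a positive PMM with $q$ hidden states and $|Y|\le q$, in which $y$ is i.i.d., such that at some horizon every exact sampler has memory greater than $2^{cq}$. The sampler need not be homogeneous and may have any number of passes.*

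The model is built on an exact multiple cover of a binary vector space.

**Lemma 4** *There is $\kappa>0$ such that, for every large integer $s$, there exist a vector space $G$ over $\mathbb F_2$ of dimension at most $18s$, at most $20s$ cosets $C_j$ of subspaces $H_j$ of codimension at most 3, weights $\omega_j\in\{1,2\}$, and a family $\mathcal F$ of affine subspaces of $G$, such that:*

*(a) $\sum_j\omega_j1_{C_j}(g)=5s$ for all $g\in G$;*

*(b) $G\in\mathcal F$, and no member of $\mathcal F$ is contained in any $C_j$;*

*(c) if $A\in\mathcal F$ is a coset of $H$, and $H'\subset H$ has codimension at most $\kappa s$ in $G$, then $A$ contains a coset of $H'$ which belongs to $\mathcal F$.*

**Proof.** See Appendix A. ■

**Proof of Proposition 5.** Take $s=\lfloor q/160\rfloor$.

*The model.* Let $X$ consist of the pairs $(j,g+H_j)$, so that $|X|\le160s$. Let $Y$ consist of a basis of $G$, the vector $0$ and a symbol $*$, and put $L=|Y|$.

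For $y\ne*$, let $N_y$ be the permutation matrix of translation by $y$. Let $N_*=\beta\alpha$, where the row $\alpha$ is the indicator of the states $(j,H_j)$, and the column $\beta$ equals $\omega_j/(5s)$ at $(j,C_j)$ and zero elsewhere. By (a), $\alpha N\beta=1$ for every product $N$ of translations. Set

$$S=L^{-1}\sum_{y\ne*}N_y,\qquad h=L^{-1}(I-S)^{-1}\beta,\qquad \mu=L^{-1}\alpha(I-S)^{-1}.$$

The vectors $h$ and $\mu$ are positive. Summing geometric series gives $\alpha Nh=\mu N\beta=\mu Nh=1$. Hence $\mu$ and $h$ are fixed by $L^{-1}\sum_yN_y$, and $\mu N_wh=1$ for every word $w$.

These last two facts remain true for $N_y^\varepsilon=(1-\varepsilon)N_y+\varepsilon h\mu$, $0\le\varepsilon<1$. Therefore

$$P_{\cdot y}(x,x')=N_y^\varepsilon(x,x')\,h(x')/(Lh(x))$$

defines a stationary PMM with $p(w)=L^{-|w|}$, which is positive if $\varepsilon>0$.

We first take $\varepsilon=0$ and consider records which begin and end with $*$ and contain no other $*$. The *sum* of a word is the sum of its letters other than $*$. On such a record, every path of positive posterior probability keeps one index $j$ at all times $t<n$, and the sum of the record lies in $C_j$.

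*Grids.* Suppose that a sampler with memory at most $2^{\kappa s}$ is exact. Discarding passes with $|R_j|=1$ leaves at most $\kappa s$ passes. Replace each random draw by a fixed outcome of positive probability. The sampler becomes deterministic, and still outputs a path of positive posterior probability.

We show that each pass can in effect learn only a few linear forms of the sum. This adapts the reduction of streaming algorithms to linear sketches (Hosseini et al. 2019).

Let $A$ be a coset of $H$. An *$(i,A,m)$-grid* is a set of records of the above type, with marked times $1<t_0<\dots<t_m<n$, such that:

- the records agree outside the open intervals $(t_{a-1},t_a)$, and the words in these intervals range independently over given sets;
- the sums of the words in each interval form a coset of $H$, and the sums of the records form $A$;
- the first $i$ passes write the same values at the marked times on all the records.

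By induction on the passes, what the first $i$ passes write between two consecutive marked times depends only on the word there. What they write before $t_0$ and after $t_m$ is constant. A $(0,G,m)$-grid exists for any $m$ if $n$ is large.

*One pass.* Take an $(i,A,m)$-grid with $A\in\mathcal F$. Suppose that pass $i+1$ is forward and has $w$ values; the backward case is symmetric. Its value at $t_0$ is constant.

Treat the intervals $a=1,\dots,m-1$ in order. In each, keep only words leading to one value at $t_a$, chosen so that their sums form a set of at least $|H|/w$ elements. The differences of these sums span a subspace of index at most $w$ in $H$.

Given $m'$, if $m$ is large enough in terms of $m'$ and $G$, one subspace $H'$ arises in at least $m'\dim G$ intervals. Fix a single word in each of the others among the first $m-1$. Merge these $m-1$ intervals into $m'$ consecutive groups, each containing at least $\dim G$ intervals in which $H'$ arises. In each group we can choose a basis of $H'$ made of differences from distinct intervals. So the sums of each group form a full coset of $H'$.

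Finally, fix the word in the last interval. This does not affect pass $i+1$ up to time $t_{m-1}$, and it lets us place the total sum in any coset $A'$ of $H'$ in $A$. We obtain an $(i+1,A',m')$-grid, with $\operatorname{codim}A'\le\operatorname{codim}A+\log_2w$. The codimension thus never exceeds $\kappa s$, so by (c) we can take $A'\in\mathcal F$.

*Conclusion.* Choose $n$ large enough, in terms of $G$ and $\kappa s$ only, to carry this through all the passes. We reach a grid with $A\in\mathcal F$ on which the output at $t_0$ is constant. Its index $j$ satisfies $A\subset C_j$, contrary to (b).

For this $n$, the samplers with memory at most $2^{\kappa s}$ and no trivial pass form a compact set. Their output laws depend continuously on their parameters, and the posterior depends continuously on $\varepsilon$. So none of them is exact for small $\varepsilon>0$.

Splitting hidden states brings their number to exactly $q$. An exact sampler for the split model gives one for the original model with the same memory, which completes the proof. ■

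## 6 Concluding remarks

For stationary finite-state PMM with positive transitions, our results can be summarized as follows:

- exact sampling of trajectories with bounded memory is possible if and only if $y$ is an MC of finite order, and two passes are then enough;
- for homogeneous samplers, the number of memory states needed up to horizon $n$ is either bounded or at least linear in $n$, and for almost every model it is exponential;
- with invertible blocks, unbiased finite-memory filtering is possible if and only if $y$ is a first-order MC;
- for first-order Markov observations, the worst-case memory lies between $2^{cq}$ and $q2^q$.

We have not determined the best constant $c$. Nor have we characterized the models with forbidden transitions or continuous states which admit exact samplers.

## A Proof of Lemma 4

In this appendix $n=6s$ and $m=14s$. Let $E=(\mathbb F_2^3)^n$, with its standard inner product, and call its $n$ factors *cells*. A *socket* is a vector of $E$ which is nonzero in exactly one cell. There are $7n=3m$ sockets, and we partition them into $m$ *triples*, as in a Tanner code (Tanner 1981).

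For a set $S$ of triples, let $N(S)$ be the set of cells which it meets, and let $\sigma(S)$ be the sum of its sockets. The sum of all sockets is zero, so $\sigma(S)=\sigma(S^c)$.

### A.1 A random partition

We show that there are constants $\alpha\in(0,1/3)$ and $\beta>0$ such that, for large $s$, some partition satisfies

$$|N(S)|\ge\tfrac{15}8|S|\quad\text{if }|S|\le2\alpha m,\tag{A.1}$$

$$\sigma(S)\text{ is nonzero in more than }\beta n\text{ cells}\quad\text{if }\alpha m\le|S|\le(1-\alpha)m.\tag{A.2}$$

Choose the partition uniformly at random. The sockets of a given set of $i$ triples then form a uniform subset of size $3i$.

With $j=\lfloor15i/8\rfloor$ we have $j/n\le5i/m$. For small $\alpha$, the probability that (A.1) fails at size $i$ is therefore at most

$$\binom mi\binom nj\Big(\frac jn\Big)^{3i}\le\Big(e^3\,5^{9/8}\,(i/m)^{1/8}\Big)^i\le4^{-i}.$$

These bounds sum to at most $1/3$.

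For (A.2), let $i=\theta m$ with $\alpha\le\theta\le1-\alpha$, and put

$$u=\theta(1-\theta),\qquad a=\theta^{2/3},\qquad b=(1-\theta)^{2/3},\qquad \omega=\theta^i(1-\theta)^{m-i}.$$

Give a set $Z$ of sockets the weight $a^{|Z|}b^{3m-|Z|}$. This weight factors over the cells, and equals $\omega^2$ when $|Z|=3i$.

In one cell, the subsets with zero sum are the empty set, seven sets of size 3, and their complements. Since $a+b\le2^{1/3}<9/7$ and $u\le1/4$, their total weight is

$$a^7+b^7+7u^2(a+b)\le(1-4u+2u^2)+9u^2\le1-u\le1-\alpha/2 .$$

All the subsets of one cell together weigh $(a+b)^7<6$. So the sets $Z$ whose sum is nonzero in at most $\beta n$ cells have total weight at most

$$\binom n{\lfloor\beta n\rfloor}6^{\beta n}(1-\alpha/2)^{(1-\beta)n}\le e^{-\gamma n},$$

for some $\gamma>0$, if $\beta$ is small enough.

We have $\binom mi\le\omega^{-1}$ and $\binom{3m}{3i}\ge\omega^{-3}/(3m+1)$. The expected number of sets $S$ of size $i$ which violate (A.2) is thus at most

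$$\omega^{-1}\cdot e^{-\gamma n}\omega^{-2}\cdot(3m+1)\,\omega^3=(3m+1)e^{-\gamma n}.$$

The sum over $i$ tends to zero, which proves the claim. We fix such a partition.

### A.2 The cosets

Suppose that $\sigma(S)=0$ and $|S|\le m/2$. By (A.2), $|S|<\alpha m$. Each cell of $N(S)$ contains at least three sockets of $S$, so $|N(S)|\le|S|$, and (A.1) forces $S=\emptyset$.

The only nontrivial relation among the vectors $\sigma(e)$ is therefore the sum over all $m$ triples $e$. As $m$ is even, the affine space

$$\Lambda=\{\xi\in E:\langle\sigma(e),\xi\rangle=1\text{ for every triple }e\}$$

is nonempty. Let $G$ be its direction, and identify $\Lambda$ with $G$ by a translation.

A point $\xi\in\Lambda$ gives each socket a bit, namely its inner product with $\xi$. A cell $v$ contains four ones if $\xi_v\neq0$, and none otherwise. A triple contains one or three ones.

Let $C_v=\{\xi\in\Lambda:\xi_v=0\}$, and let $C_e$ be the set of $\xi\in\Lambda$ for which $e$ contains three ones. Counting the ones in two ways gives

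$$4\Big(n-\sum_v1_{C_v}\Big)=m+2\sum_e1_{C_e},\qquad\text{i.e.}\qquad2\sum_v1_{C_v}+\sum_e1_{C_e}=5s .$$

After discarding the empty sets, this is (a).

### A.3 A rank inequality

Let $U$ consist of a set $U_1$ of cells and a set $U_2$ of triples. Let $\widetilde V=\bigoplus_v\widetilde V_v$ be the span of their sockets, and let $V_U$ be the space of linear forms on $G$ which $\widetilde V$ induces. Put $M=\lfloor\beta n/3\rfloor$. We claim that

$$\dim V_U\ge\tfrac{61}{60}|U|\quad\text{if }|U|\le M.\tag{A.3}$$

Let $\mathcal S$ be the family of sets $S$ with $|S|<\alpha m$ and $\sigma(S)\in\widetilde V$. Vectors of $\widetilde V$ are nonzero in at most $\beta n$ cells. By (A.2), $\mathcal S$ is therefore a vector space under symmetric difference, and $\sigma$ maps it onto $\widetilde V\cap G^\perp$. Hence

$$\dim V_U\ge\dim\widetilde V-\dim\mathcal S .$$

Let $T$ be the union of the members of $\mathcal S$. It contains $U_2$. Each triple of $T$ lies in half of these members, so $|T|<2\alpha m$.

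Put $B=N(T)\cup U_1$ and $B_0=\{v\in B:\widetilde V_v=0\}$. Let $d_v$ and $a_v$ be the numbers of sockets of $T$ and of $U_2$ in cell $v$. If $v\in B_0$, some member of $\mathcal S$ meets $v$ with zero sum, so $d_v\ge3$.

The linear map $S\mapsto\sigma(S)|_{B_0}$, defined on subsets of $T$, vanishes on $\mathcal S$. By (A.1), no triple lies within one cell, so $\sigma(e)$ is nonzero in every cell which $e$ meets. Triples whose images form a basis of the range must therefore meet all of $B_0$. The rank is thus at least $|B_0|/3$, and $\dim\mathcal S\le|T|-|B_0|/3$. Consequently

$$\dim V_U-|U|\ge\sum_{v\in B}c_v,\qquad c_v=\dim\widetilde V_v+\tfrac131_{B_0}(v)-1_{U_1}(v)-\tfrac13(d_v+a_v).$$

There are three cases:

- if $v\in U_1$ or $a_v\ge2$, then $c_v\ge2-2d_v/3$, and $d_v\le7$;
- if $v\notin U_1$ and $a_v=1$, then $c_v=2/3-d_v/3$, and $d_v\ge1$;
- if $v\in B_0$, then $c_v=1/3-d_v/3$, and $d_v\ge3$.

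In each case $c_v\ge5/6-d_v/2$. By (A.1), $|T|\le\frac8{15}|B|$. Hence

$$\sum_{v\in B}c_v\ge\tfrac56|B|-\tfrac32|T|\ge\tfrac1{30}|B|.$$

Since $|U|\le|B|+|T|\le2|B|$, this proves (A.3).

### A.4 The family $\mathcal F$

We combine a linear form of Tarsi's lemma (Aharoni and Linial 1986) with the width argument of Ben-Sasson and Wigderson (2001). We use Rado's theorem (Rado 1942): if any $i$ members of a finite family of subspaces span a space of dimension at least $i$, then one can choose a vector in each member so that the chosen vectors are independent. Efremenko et al. (2024) use such transversals for related problems on parities.

Let $A$ be an affine subspace of codimension $k$, and let $(C_j)_{j\in U}$ be a cover of $A$ with no redundant member. Let $V$ be the space of forms which are constant on $A$. For $U'\subset U$, put $\delta(U')=\dim(V+V_{U'})-k$. We claim that $\delta(U)<|U|$.

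Suppose not, and let $U_0$ be maximal among the proper subsets of $U$ with $\delta(U_0)\le|U_0|$. Then $\delta(U_0\cup U')-\delta(U_0)\ge|U'|$ for all $U'\subset U\setminus U_0$. Rado's theorem gives forms $\chi_j\in V_{\{j\}}$, $j\in U\setminus U_0$, which are independent modulo $V+V_{U_0}$.

Take a point of $A$ outside all $C_j$ with $j\in U_0$. Keeping the forms of $V+V_{U_0}$ fixed, modify this point so that each $\chi_j$ differs from its constant value on $C_j$. The new point lies in $A$ and is not covered, a contradiction.

Thus $\dim V_U<k+|U|$. By (A.3), $|U|\le M$ then implies $|U|<60k$. In other words, an affine subspace of codimension $k$ which is covered by at most $M$ of the $C_j$ is covered by fewer than $60k$ of them.

Let $\mathcal F$ be the family of affine subspaces which cannot be covered by at most $M$ of the $C_j$. The case $k=0$ gives $G\in\mathcal F$, and (b) follows.

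Finally, put $\kappa=\beta/120$. Split $A\in\mathcal F$ into two parallel halves of codimension at most $\kappa s$. If neither half belonged to $\mathcal F$, then $A$ would be covered by fewer than $120\kappa s=\beta s\le M$ of the $C_j$, which is impossible. Repeated halving gives (c). ■

## References

Aharoni, R. and Linial, N. (1986). Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. *J. Combin. Theory A* 43.

Bell, J. and Smertnig, D. (2021). Noncommutative rational Pólya series. *Selecta Math.* 27.

Ben-Sasson, E. and Wigderson, A. (2001). Short proofs are narrow: resolution made simple. *J. ACM* 48.

Benzaghou, B. (1970). Algèbres de Hadamard. *Bull. Soc. Math. France* 98.

Carlyle, J. W. and Paz, A. (1971). Realizations by stochastic finite automata. *J. Comput. System Sci.* 5.

Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

Desbouvries, F. and Pieczynski, W. (2003). Particle filtering with pairwise and triplet Markov processes.

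Diaconis, P. and Fill, J. A. (1990). Strong stationary times via a new form of duality. *Ann. Probab.* 18.

Efremenko, K., Garlík, M. and Itsykson, D. (2024). Lower bounds for regular resolution over parities. *Proc. STOC*.

Gerber, M. (2025). Safety of particle filters: some results on the time evolution of particle filter estimates. arXiv:2503.21334.

Godsill, S. J., Doucet, A. and West, M. (2004). Monte Carlo smoothing for nonlinear time series. *J. Amer. Statist. Assoc.* 99.

Gordon, N. J., Salmond, D. J. and Smith, A. F. M. (1993). Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proc. F* 140.

Gurvits, L. and Ledoux, J. (2005). Markov property for a function of a Markov chain: a linear algebra approach. *Linear Algebra Appl.* 404.

Holland, P. W. (1968). Some properties of an algebraic representation of stochastic processes. *Ann. Math. Statist.* 39.

Hosseini, K., Lovett, S. and Yaroslavtsev, G. (2019). Optimality of linear sketching under modular updates. *Proc. CCC*.

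Ledoux, J. (1997). A geometric invariant in weak lumpability of finite Markov chains. *J. Appl. Probab.* 34.

Papaspiliopoulos, O. and Ruggiero, M. (2014). Optimal filtering and the dual process. *Bernoulli* 20.

Radjavi, H. and Rosenthal, P. (2000). *Simultaneous Triangularization*. Springer.

Rado, R. (1942). A theorem on independence relations. *Quart. J. Math.* 13.

Sokolova, A. and Woracek, H. (2018). Proper semirings and proper convex functors. arXiv:1802.07830.

Tanner, R. M. (1981). A recursive approach to low complexity codes. *IEEE Trans. Inform. Theory* 27.

Whiteley, N. and Lee, A. (2016). Perfect sampling for nonhomogeneous Markov chains and hidden Markov models. *Ann. Appl. Probab.* 26.
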